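\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{A Short Proof of the Price of Information Bounds in\\
Driftless Scalar Linear-Quadratic Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{price of information} (PoI) is the ratio of the weighted cost of a
differential game at its open-loop Nash equilibrium to that at its feedback
Nash equilibrium. For infinite-horizon scalar linear-quadratic games with zero
drift and positive cost coefficients, Ba\c{s}ar and Zhu placed this ratio
between $\sqrt2/2$ and $\sqrt2$ by means of a large population approximation.
We give a short, self-contained proof that uses no approximation. For the same
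games, it establishes the bounds for any number of players and for each player
separately. We also show that $\sqrt2/2$ is the best lower constant for this
class, and that the best upper constant is about $1.0163$.
\end{abstract}

\section{Introduction}

In a nonzero-sum game, better information need not lead to lower equilibrium
costs \cite{BH74}. In a differential game, for instance, players who react to
the current state may do worse than players who commit to their controls at the
start \cite{BO99}. Ba\c{s}ar and Zhu \cite{BZ11,ZB10} introduced the \emph{price
of information} (PoI) to measure this effect. Their main result on it
\cite[Theorem~8]{BZ11} concerns scalar linear-quadratic (LQ) games with zero
drift. It states that, in a large population with no dominant player, the ratio
of the open-loop (OL) to the feedback (FB) equilibrium cost satisfies
\begin{equation}\label{BZ}
\sqrt2/2\le\chi^{OL}_{FB}\le\sqrt2 .
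\end{equation}

The proof in \cite{BZ11} starts from the coupled Riccati equations of
\cite{BO99,Eng05}. It writes the feedback gains as radicals involving the
solution of a fixed-point equation, expands both the gains and that equation in
Taylor series, and substitutes the leading terms into the ratio. In that regime
the exact ratio tends to $\sqrt2/2$ (Corollary~\ref{large} below). To obtain
the exact lower bound by this route, one would therefore also have to estimate
the remainders. Later work has classified scalar feedback equilibria
\cite{Eng16} and compared the two information structures in discrete time
\cite{CLBM24,SHNK26}, but we know of no other proof of \eqref{BZ}.

In this paper, we prove \eqref{BZ} without computing or approximating the
feedback gains. After a change of units, the cost ratio of each player equals
the decay rate of the state under feedback plus a correction term. The decay
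rate lies in $(\sqrt2/2,1]$ and the correction lies in $[0,3/8)$. Both facts
follow from summing the equilibrium conditions over the players. Since
$11/8<\sqrt2$, this gives \eqref{BZ}, with no assumption on the population.

This comparison, in the proof of Theorem~\ref{main}, is the new step. The two
lemmas that describe the equilibria are known \cite{BO99,Eng05,BZ11}. We prove
them by the textbook methods of completing a square and taking a first
variation, so that the argument relies on no result from game theory. The
variables $\sigma_i$, $p_i$, $\lambda$, and the reduction of the feedback
equations to a single equation in $\lambda$, go back to Engwerda
\cite{Eng99,Eng00} and are also used in \cite{BZ11}.

Section~\ref{sec:form} sets up and normalizes the game.
Sections~\ref{sec:fb} and~\ref{sec:ol} find its two equilibria, and
Section~\ref{sec:poi} proves the bounds. Section~\ref{sec:app}, which the proof
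does not need, treats large populations and the best constants.
Section~\ref{sec:end} concludes.

\section{General Problem Formulation}\label{sec:form}

There are $N\ge1$ players. Player~$i$ chooses a piecewise continuous scalar
control $u_i$ to minimize $J_i$, where
\begin{equation}\label{game}
\dot x=\sum_{j=1}^N b_ju_j,\quad x(0)=x_0,\qquad
J_i=\int_0^\infty\big(q_ix^2+r_iu_i^2\big)\,dt,
\end{equation}
with $q_i,r_i>0$, $b_i\ne0$ and $x_0\ne0$. This is the model of \cite{BZ11} with
drift coefficient $a=0$, as their Theorem~8 assumes.

\begin{defn}[Nash equilibria]
A \emph{Nash equilibrium} (NE) is a profile of strategies with finite costs in
which no player gains by deviating alone. In an \emph{open-loop NE} the
strategies are functions of time, identified if they agree almost everywhere.
In a \emph{feedback NE} they are stationary linear functions of the state, and
deviations need not be linear or stationary.
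\end{defn}

These are the equilibria compared in \cite{BZ11}. Allowing nonlinear stationary
policies adds no others; see Remark~\ref{nonlinear}.

\begin{defn}[Price of Information \cite{BZ11}]
For weights $\mu_i>0$ with sum $1$,
\[
\chi^{OL}_{FB}=\max_{\text{OL NE}}\sum_i\mu_iJ_i\;\Big/\;
\max_{\text{FB NE}}\sum_i\mu_iJ_i .
\]
\end{defn}

Put $\sigma_i=q_ib_i^2/r_i$, $\bar\sigma=\sum_j\sigma_j$ and
$w_i=\sigma_i/\bar\sigma$. Take $\sqrt{\bar\sigma}\,t$ as the new time, $x/x_0$
as the new state, and $v_i=-b_iu_i/(\sqrt{\bar\sigma}\,x_0)$ as the new
controls. Then $J_i=(q_ix_0^2/\sqrt{\bar\sigma})\,C_i$, where
\begin{equation}\label{norm}
\dot x=-\sum_jv_j,\quad x(0)=1,\qquad
C_i=\int_0^\infty\Big(x^2+\frac{v_i^2}{w_i}\Big)dt,\qquad \sum_jw_j=1 .
\end{equation}
This change preserves the equilibria and each player's cost ratio, so we work
with \eqref{norm}.

\section{Scalar LQ Feedback Differential Games}\label{sec:fb}

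For linear policies $v_i=p_ix$, write
\[
\lambda=\sum_jp_j,\qquad d_i=2\lambda-p_i=p_i+2\sum_{j\ne i}p_j .
\]

\begin{lem}[Feedback NE]\label{fb}
The game has exactly one feedback NE. Its gains are the unique solution of
\begin{equation}\label{eq}
p_i>0,\qquad p_id_i=w_i\qquad(i=1,\dots,N),
\end{equation}
and its costs are $C_i^{FB}=1/d_i$.
\end{lem}

\begin{proof}
Fix the gains of the players other than $i$, with sum $m$, so that
$\dot x=-mx-v_i$. If $p$ is the positive root of $p(p+2m)=w_i$, then
\[
w_ix^2+v_i^2=(v_i-px)^2-\frac{d}{dt}\big(px^2\big).
\]
When $C_i<\infty$, both $x$ and $\dot x$ are square integrable, so $x(t)\to0$
and
\[
w_iC_i=p+\int_0^\infty(v_i-px)^2\,dt .
\]
The policy $v_i=px$ has finite cost, because $p+m=\sqrt{m^2+w_i}>0$. It is
therefore optimal, and no other linear policy is. Hence the equilibria are the
solutions of \eqref{eq}, and $C_i=p_i/w_i=1/d_i$.

A solution of \eqref{eq} has $p_i\le\lambda$ and
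$(\lambda-p_i)^2=\lambda^2-w_i$. So the solutions are exactly the vectors
$p_i=\lambda-\sqrt{\lambda^2-w_i}$ with $\lambda\ge\max_j\sqrt{w_j}$ and
\[
\sum_j\Big(1-\sqrt{1-w_j/\lambda^2}\Big)=1 .
\]
On this range of $\lambda$, the left side decreases continuously and strictly
from a value at least $1$ toward $0$. Thus there is exactly one solution.
\end{proof}

\section{Open-Loop LQ Differential Games}\label{sec:ol}

\begin{lem}[Open-Loop NE]\label{ol}
The game has exactly one open-loop NE. It is $v_i=w_ie^{-t}$, with state
$x=e^{-t}$ and costs $C_i^{OL}=(1+w_i)/2$.
\end{lem}

\begin{proof}
Take a profile with finite costs. The finite-cost deviations of Player~$i$
replace $(x,v_i)$ by $(x+h,\,v_i-\dot h)$, where $h$ is any continuous,
piecewise $C^1$ function with $h(0)=0$ and $h,\dot h\in L^2$. The cost $C_i$
then changes by
\[
2\int_0^\infty\Big(xh-\frac{v_i}{w_i}\,\dot h\Big)dt
+\int_0^\infty\Big(h^2+\frac{\dot h^2}{w_i}\Big)dt .
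\]
As $h$ can be multiplied by any real number, the profile is an NE if and only
if the first integral vanishes for all $i$ and $h$. For the stated profile it
does, since the integrand is $-\frac{d}{dt}(e^{-t}h)$.

Conversely, at an NE, compactly supported $h$ give the Euler--Lagrange
equations $\frac{d}{dt}(v_i/w_i)=-x$. The functions $v_i/w_i$ thus differ by
constants. They lie in $L^2$, so they coincide, and their common value is
$\sum_jv_j=-\dot x$. Hence $\ddot x=x$. With $x(0)=1$ and $x\in L^2$, this gives
$x=e^{-t}$ and $v_i=w_ie^{-t}$. The costs follow by integration.
\end{proof}

\section{Price of Information (PoI)}\label{sec:poi}

\begin{thm}[Bounds on the PoI]\label{main}
In the game \eqref{game}, for every $N\ge1$ and every player $i$,
\[
\frac{\sqrt2}{2}<\frac{J_i^{OL}}{J_i^{FB}}<\frac{11}{8}<\sqrt2 .
\]
The same bounds hold for $\chi^{OL}_{FB}$, for every choice of the weights.
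\end{thm}

\begin{proof}
By \eqref{eq}, we have $\sum_jp_jd_j=1$, and $\lambda\le d_j<2\lambda$ for all
$j$. Multiplying these inequalities by $p_j$ and summing gives
\begin{equation}\label{one}
\lambda^2\le1<2\lambda^2 .
\end{equation}
They also show that $d_j<2d_i$ for all $j$, so
\begin{equation}\label{two}
1=\sum_jp_jd_j\le d_i\Big(p_i+2\sum_{j\ne i}p_j\Big)=d_i^2 .
\end{equation}
By Lemmas~\ref{fb} and~\ref{ol}, and since $p_i+d_i=2\lambda$,
\begin{equation}\label{three}
\frac{J_i^{OL}}{J_i^{FB}}=\frac{d_i(1+p_id_i)}{2}
=\lambda+\frac{p_i(d_i-1)(d_i+1)}{2}.
\end{equation}
The numbers $p_i$ and $d_i-1$ are nonnegative by \eqref{two}, and their sum is
$2\lambda-1\le1$. Their product is therefore at most $1/4$. Also
$d_i+1<2\lambda+1\le3$. So the last term of \eqref{three} lies in $[0,3/8)$,
while $\lambda\in(\sqrt2/2,1]$ by \eqref{one}. This proves the first claim.

Finally, both equilibria are unique, so $\chi^{OL}_{FB}$ is the average of the
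ratios \eqref{three} with weights proportional to $\mu_iJ_i^{FB}$.
\end{proof}

This completes the proof of \eqref{BZ}. The large population conditions
(C-i)--(C-iii) of \cite{BZ11} were not used.

\begin{rem}[Nonlinear policies]\label{nonlinear}
Suppose Lipschitz policies $v_j=\gamma_j(x)$ form an NE from every initial
state, and let $G=\sum_j\gamma_j$. Finite costs force every trajectory to tend
to $0$, so $G(x)$ has the sign of $x$. From an initial state $\xi>0$, the
substitution $dt=-dx/G$ gives
$w_iC_i=\int_0^\xi(w_ix^2+\gamma_i^2)\,G^{-1}dx$. Varying $\gamma_i$, and with
it $G$, on compact subsets of $(0,\xi)$ yields $\gamma_i(2G-\gamma_i)=w_ix^2$.
As $G>0$, this forces $\gamma_i>0$. So for each $x>0$ the numbers
$\gamma_j(x)/x$ solve \eqref{eq}, and by symmetry the same holds for $x<0$. The
policies are therefore those of Lemma~\ref{fb}.
\end{rem}

\section{Applications and Illustrations}\label{sec:app}

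\subsection{Large Populations}

Let $\delta=\max_j\sigma_j/\bar\sigma=\max_jw_j$. Condition (C-iii) of
\cite{BZ11} says that $\delta$ is small. The approximation
$J_i^{FB}\sim q_ix_0^2/\sqrt{2\bar\sigma}$ of \cite[Theorem~6]{BZ11}, on which
the original proof rests, now follows with explicit errors.

\begin{cor}\label{large}
In the game \eqref{game}, $J_i^{FB}=q_ix_0^2/(d_i\sqrt{\bar\sigma})$, where
$\sqrt2-\delta<d_i<\sqrt{2(1+\delta)}$. Moreover,
\[
\frac{\sqrt2}{2}<\chi^{OL}_{FB}<\frac{\sqrt2}{2}\,(1+\delta)^{3/2}.
\]
\end{cor}

\begin{proof}
By \eqref{two}, $p_j=w_j/d_j\le w_j\le\delta$. Summing \eqref{eq} gives
\begin{equation}\label{sum}
2\lambda^2=1+\sum_jp_j^2 ,
\end{equation}
so $1<2\lambda^2\le1+\delta$. The bounds on $d_i=2\lambda-p_i$ follow. The upper
bound on $\chi^{OL}_{FB}$ then follows from $J_i^{OL}/J_i^{FB}=(1+w_i)d_i/2$,
and the lower bound is in Theorem~\ref{main}.
\end{proof}

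In the flow control model of \cite{AB98}, as used in \cite[Section~6]{BZ11}, the
users are identical and $w_i=1/N$. Then $d_i=\sqrt{2-1/N}$, and
\[
\chi^{OL}_{FB}=\frac12\Big(1+\frac1N\Big)\sqrt{2-\frac1N}
\;\longrightarrow\;\frac{\sqrt2}{2}\qquad(N\to\infty).
\]
The lower constant in Theorem~\ref{main} therefore cannot be raised.

\subsection{The Best Upper Constant}

\begin{prop}
The supremum of $\chi^{OL}_{FB}$ over all games \eqref{game} and all weights is
\[
\max_{0\le y\le1}g(y)=1.0163\ldots,\qquad
g(y)=\frac{(2-y)(1+4y-3y^2)}{2\,(1+2y-2y^2)^{3/2}} .
\]
\end{prop}

\begin{proof}
Put $y=p_i/\lambda\in(0,1]$. By \eqref{three},
\[
J_i^{OL}/J_i^{FB}=\tfrac12\,\lambda(2-y)\big(1+\lambda^2y(2-y)\big),
\]
which increases with $\lambda$ for fixed $y$. Since
$\sum_{j\ne i}p_j^2\le(\lambda-p_i)^2$, equation \eqref{sum} gives
$\lambda^2\le1/(1+2y-2y^2)$. Hence $J_i^{OL}/J_i^{FB}\le g(y)$, with equality
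when $N=2$. In particular $\chi^{OL}_{FB}\le\max g$.

Every $y\in(0,1)$ occurs with $N=2$. Indeed, take $\lambda=(1+2y-2y^2)^{-1/2}$,
$p_1=y\lambda$ and $p_2=(1-y)\lambda$. The numbers $w_j=p_jd_j$ are then
positive with sum $1$. Letting $\mu_1\to1$ in this game gives
$\chi^{OL}_{FB}\to g(y)$, so the supremum is $\max g$.

On $[0,1]$, $g'$ has the sign of $1-15y+27y^2-11y^3$. This cubic has one root in
each of $(0.077,0.078)$, $(0.7,0.8)$ and $(1,2)$. As $g(0)=g(1)=1$, the maximum
is attained at the first root, where $g=1.0163\ldots$.
\end{proof}

\section{Conclusion}\label{sec:end}

For driftless scalar LQ games, the bounds of Ba\c{s}ar and Zhu follow from the
two inequalities \eqref{one} and \eqref{two} and the identity \eqref{three}.
They hold for each player and for every population size. In these games,
replacing feedback play by open-loop play can lower a player's cost by about
$29\%$, and cannot raise it by more than $1.7\%$. The proof uses zero drift
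through the relation $\lambda=\sum_jp_j$ and in the uniqueness of the open-loop
equilibrium. Games with nonzero drift or a vector state would need a separate
analysis.

\end{document}
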